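# The cost of combining envelopes with reduced-rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduced-rank envelope estimator of Cook, Forzani and Zhang (2015) is defined by an optimization over a Grassmannian. We prove lower bounds on how far this step can be simplified. Suppose there are $r$ responses, at least $r-1$ predictors, an envelope of dimension $r-1$ and a rank $1\le d\le r-2$. For almost all data the likelihood equations have exactly $\frac r2\binom{2r}{2d+1}$ complex solutions. This number is also the smallest order of eigenvalue problems from which the estimator can be assembled, however many are used. Orders $r$ and $r^2$ suffice for the reduced-rank and envelope estimators separately. With envelope dimension $r-1$, the objective function can have exponentially many local minima, and computing its minimum to a prescribed number of digits is NP-hard. That task takes polynomial time for both parent methods.

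**Key Words:** Envelope model; Galois group; maximum likelihood degree; NP-hardness; reduced-rank regression.

## 1 Introduction

Consider the regression of a response $Y\in\mathbb R^r$ on a predictor $X\in\mathbb R^p$,
$$Y=\alpha+\beta X+\epsilon,\qquad \epsilon\sim N(0,\Sigma).\tag{1.1}$$
Reduced-rank regression (Anderson 1951; Izenman 1975) restricts the rank of $\beta$ to $d$. The envelope model (Cook, Li and Chiaromonte 2010) places $\mathrm{span}(\beta)$ in a $u$-dimensional reducing subspace of $\Sigma$. Cook, Forzani and Zhang (2015), hereafter CFZ, imposed both restrictions. They showed that the resulting maximum likelihood estimator is asymptotically at least as efficient as either parent.

Reduced-rank regression is solved by a singular value decomposition, whereas the hybrid is fitted by iteration. CFZ remark, without proof, that its envelope has no analytic solution, and Samadi and Herath (2023) make a similar remark for autoregressions. Cook and Zhang (2016) and Cook, Forzani and Su (2016) developed faster envelope algorithms and starting values. The purpose of this paper is to determine what an exact solution requires. We find that the hybrid can be exponentially harder than both parents, even when only one direction of the response is immaterial.

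The number of complex solutions of the likelihood equations is the maximum likelihood degree of Catanese et al. (2006). A large degree does not exclude a simple formula. Reduced-rank regression has $\binom rd$ critical points when $p\ge r$, and one decomposition gives them all. Galois theory supplies the finer measure, as in the root computation trees of Bannister et al. (2015) and the Galois width of Duff (2025). Hauenstein, Rodriguez and Sturmfels (2014) computed degrees and Galois groups for small rank-constrained contingency tables. We know of no such results for envelopes. Lai, Lim and Ye (2024) proved that general quadratic optimization over Grassmannians is NP-hard, but their result does not apply to this particular likelihood.

Section 2 reviews the objective function and defines closed forms. Section 3 gives the degree and the lower bound for closed forms. Section 4 treats local minima and NP-hardness, and Section 5 evaluates the bound at the dimensions used by CFZ. Proofs are in the Supplement.

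By *data* we mean a positive definite sample covariance matrix of $(X,Y)$. We write $T=S_Y$, $C=S_Y^{-1/2}S_{YX}S_X^{-1/2}$ and
$$\Lambda=I_r-CC^T=T^{-1/2}S_{Y|X}T^{-1/2}.$$
The matrices $S_X$, $C$ and $T$ determine the data and vary independently. Transposes of complex vectors are taken without conjugation. Throughout,
$$N(d,r)=\frac r2\binom{2r}{2d+1}.$$

## 2 The estimation problem

### 2.1 The objective function

By Proposition 2 of CFZ, the estimated envelope is the span of a semi-orthogonal $G\in\mathbb R^{r\times u}$ that minimizes
$$F_n(G)=\log|G^TTG|+\log|G^TT^{-1}G|+\sum_{i=1}^d\log\{1-\rho_i^2(G)\},\tag{2.1}$$
where $\rho_1(G)\ge\rho_2(G)\ge\cdots$ are the sample canonical correlations of $G^TY$ and $X$. Given the minimizer, $(\widehat\beta_{\rm RE},\widehat\Sigma_{\rm RE})$ follows from a reduced-rank regression. The case $u=r$ is reduced-rank regression, and the case $d=u\le p$ is the envelope model.

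**Lemma 1.** *Let $u=r-1$, and use orthonormal coordinates in which $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. Let $g$ be normal to $\mathrm{span}(G)$, and put $\gamma=T^{-1/2}g$ and $q_k=\gamma^TT^k\gamma$. Then*
$$F_n=\log\frac{q_0q_2}{q_1^2}+\sum_{i=1}^d\log x_i,\tag{2.2}$$
*where $x_1\le\dots\le x_{r-1}$ are the eigenvalues of the compression of $\Lambda$ to $\gamma^\perp$. They are the roots of $P_\gamma(x)=\sum_j\gamma_j^2\prod_{l\ne j}(x-\lambda_l)$.*

Let $\mathcal O$ be the set of $\gamma$ in complex projective space $\mathbb P^{r-1}$ for which $q_0\ne0$ and $P_\gamma$ has distinct nonzero roots. Summing over any set $J$ of $d$ roots in (2.2) defines a local branch $F_J$. A *critical point* is a pair $(\gamma,J)$ with $\gamma\in\mathcal O$, $q_1q_2\neq0$ and $\nabla F_J(\gamma)=0$. These pairs are the complex solutions of the likelihood equations.

### 2.2 Closed forms

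**Definition 1.** *A closed form of order $K$ is a finite branching program built from real constants, arithmetic operations, comparisons, radicals of any index, and extraction of the real and imaginary parts of the roots of polynomials of degree at most $K$.*

Such a program may invert matrices of any size. It may also use any finite number of eigenvalue decompositions, singular value decompositions and square roots of matrices of order at most $K$. The reduced-rank regression estimator has a closed form of order $r$.

## 3 Algebraic complexity

### 3.1 The number of critical points

**Proposition 1.** *Let $u=r-1\le p$ and $1\le d\le r-1$. For almost all data there are exactly $N(d,r)$ critical points. They are nondegenerate and include every minimizer of $F_n$. More precisely, this holds for every $\Lambda$ with distinct positive eigenvalues and every $T$ outside a hypersurface depending on $\Lambda$.*

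For the envelope model the count is $N(r-1,r)=r^2$. For $d=\lfloor(r-1)/2\rfloor$ it is of order $\sqrt r\,4^r$.

### 3.2 The smallest order of a closed form

Fix $\Lambda$. Moving $T$ around closed paths of complex symmetric matrices permutes the critical points. These permutations form the Galois group of the likelihood equations over the field $\mathbb C(T)$ of rational functions of $T$ (Harris 1979).

**Proposition 2.** *Let $u=r-1$ and $1\le d\le r-2$, and let $\Lambda$ have distinct positive eigenvalues. Then the Galois group is doubly transitive on the $N(d,r)$ critical points.*

Combining this with the classification of doubly transitive groups gives our main result.

**Proposition 3.** *Let $1\le d<u<r$ and $u\le p$.*

*(a) If $r=u+1$, the smallest order of a closed form that returns $(\widehat\beta_{\rm RE},\widehat\Sigma_{\rm RE})$ for almost all data is exactly $N(d,r)$.*

*(b) If $r>u+1$, every closed form that returns a maximum likelihood estimate of $(\beta,\Sigma)$ for all data has order at least $N(d,u+1)$.*

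The upper bound in (a) also holds for $d=u$. Hence, when $u=r-1\le p$, order $r^2$ suffices for the envelope estimator for almost all data. It also suffices for the two-stage procedure mentioned by CFZ, which estimates the envelope first and then imposes the rank. The exponential growth comes from maximizing over the two structures jointly.

## 4 Numerical optimization

The difficulty also appears over the real numbers, because $F_n$ can imitate a large class of quadratic functions on the simplex $\{w\in\mathbb R^m:w_j\ge0,\ \sum w_j=1\}$. Let $\ell$ map $\{1,\dots,d\}$ onto $\{1,\dots,m\}$. For rational $c\in\mathbb R^m$, $E_i\ge0$ and $\mu_i,\nu_j>0$, define
$$Q(w)=c^Tw-\sum_{i=1}^dE_i\,w_{\ell(i)}\sum_{j=1}^m\frac{w_j}{\mu_i+\nu_j}.\tag{4.1}$$

**Lemma 2.** *Given $Q$ and a rational $\delta>0$, one can construct in polynomial time rational data with $p=r=d+m$, and rational numbers $c_0$ and $c_1>0$, such that the following hold for $u=r-1$.*

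*(i) $|c_0+c_1(\min F_n+d\log2)-\min Q|\le\delta$.*

*(ii) Every minimizer $\gamma=(y,v)\in\mathbb R^d\times\mathbb R^m$ of $F_n$ has $v\ne0$ and $Q(w)\le\min Q+\delta$, where $w_j=v_j^2/\|v\|^2$.*

*(iii) For each $j$, $F_n$ is unchanged when $v_j$ and all $y_i$ with $\ell(i)=j$ change sign together.*

**Proposition 4.** *Let $p=r=2d$ and $u=r-1$. On a nonempty open set of data, $F_n$ has at least $2^{d-1}$ local minima on the Grassmannian.*

In the same dimensions, Proposition 1 shows that the envelope objective has only $r^2$ critical points for almost all data.

**Proposition 5.** *Let $p=r$ and $u=r-1$. Unless $\mathrm P=\mathrm{NP}$, no algorithm takes rational data, a rank $d$ and an integer $b\ge1$ and computes $\min F_n$ within $2^{-b}$ in time polynomial in $b$ and the input length. Such algorithms exist for the envelope model with $u=r-1$ and for reduced-rank regression.*

## 5 The dimensions used by CFZ

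The sales data analyzed by CFZ have $(d,u,p,r)=(2,3,3,4)$, so Proposition 3(a) applies. At these dimensions order 4 suffices for reduced-rank regression and order 16 for envelopes, while the hybrid requires order exactly 112. All of their simulation settings fall under Proposition 3(b).

| $(d,u,p,r)$ | Lower bound on the order |
|---|---|
| $(2,4,6,8)$ | 630 |
| $(4,5,6,20)$ | 660 |
| $(3,5,8,12)$ | 2,376 |
| $(1,10,10,20)$ | 8,470 |
| $(3,7,10,20)$ | 45,760 |
| $(5,10,15,20)$ | 3,879,876 |

These bounds concern the exact maximizer. Propositions 4 and 5 use constructed data, and Proposition 5 requires high precision. None of them implies that iteration fails on typical samples or that other efficient estimators are hard to compute. We have not determined the exact degree when $u<r-1$.

# Supplement: Proofs and Technical Details

## A Preliminaries

### A.1 Proof for Lemma 1

For unit $g$ and nonsingular $M$, we have $|G^TMG|=|M|\,g^TM^{-1}g$. Taking $M=T$ and $M=T^{-1}$ gives the first term of (2.2). The numbers $1-\rho_i^2$ are the eigenvalues of $(G^TTG)^{-1}G^TS_{Y|X}G$, hence of the compression of $\Lambda$ to $T^{1/2}\mathrm{span}(G)=\gamma^\perp$. The same determinant identity, applied to $xI-\Lambda$ on $\gamma^\perp$, shows that the compression has characteristic polynomial $P_\gamma/q_0$. ∎

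If $\gamma$ is a real unit vector and $v_i$ is a unit eigenvector of the compression for a simple root $x_i$, first-order perturbation gives
$$\nabla x_i=-2(v_i^T\Lambda\gamma)v_i.\tag{A.1}$$
The factor $v_i^T\Lambda\gamma$ vanishes exactly when $v_i$ is an eigenvector of $\Lambda$.

### A.2 Transversality

In Sections A–C, $u=r-1$ and $e=r-1-d$, and $0<\lambda_1<\dots<\lambda_r$ are fixed. "Generic" means outside a proper algebraic subset. Let $\mathcal T$ be the set of complex symmetric matrices with distinct nonzero eigenvalues. Every eigenvector $v$ of such a matrix has $v^Tv\ne0$. For a real unit vector $z$, let $\mathcal T_z\subset\mathcal T$ consist of the matrices having $z$ as an eigenvector. A tilde denotes projection onto $z^\perp$.

We have $\nabla F_J=2(f_J-h_T)$, where
$$f_J(\gamma)=\tfrac12\nabla\Big(\log q_0+\sum_{x\in J}\log x\Big),\qquad h_T(\gamma)=\frac{2T\gamma}{q_1}-\frac{T^2\gamma}{q_2}.$$
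Both graphs lie in the $2(r-1)$-dimensional manifold
$$\mathbb A=\{(\gamma,f):\gamma^Tf=1\}\big/\{(\gamma,f)\sim(t\gamma,f/t)\}.$$
Let $\mathcal X=\{(\gamma,J):\gamma\in\mathcal O\}$, a finite covering of $\mathcal O$. Let $L$ be the closure in $\mathbb A$ of the points $(\gamma,f_J(\gamma))$. Then $\dim L=r-1$, and the part $\partial L$ of $L$ with $\gamma\notin\mathcal O$ has dimension at most $r-2$.

We use the following elementary fact. If $\gamma$ and $v$ are independent, the equations $M\gamma=y_1$, $Mv=y_2$ have a symmetric solution $M$ if and only if $v^Ty_1=\gamma^Ty_2$. The solutions then form an affine space of fixed dimension.

**Lemma A.** *(i) The map $(\gamma,T)\mapsto(\gamma,h_T(\gamma))\in\mathbb A$ is a submersion wherever $T\in\mathcal T$ and $q_1q_2\ne0$. Consequently, for generic $T$ the graph of $h_T$ misses any prescribed constructible set of dimension at most $r-2$, and all critical points are nondegenerate.*

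*(ii) If $q_1q_2=0$, the differentials of $q_1$ and $q_2$ with respect to $T$ are independent, both on $\mathcal T$ and on $\mathcal T_z$.*

*Proof.* (i) Perturb $T$ in a symmetric direction $M$. If $\gamma$ and $T\gamma$ are independent, take $M\gamma=0$. The derivative of $h_T$ is $-MT\gamma/q_2$, which ranges over $\gamma^\perp$. If $T\gamma=t\gamma$ with $\gamma^T\gamma=1$, take $M\gamma=y\in\gamma^\perp$. The derivative is $(tI-T)y/t^2$, which again ranges over $\gamma^\perp$. The consequences follow from the algebraic form of Sard's theorem.

(ii) Here $\gamma$ is not an eigenvector of $T$. A nontrivial combination of the differentials is therefore $M\mapsto\gamma^TMy$ with $y=(s_1I+s_2T)\gamma\ne0$, and this functional is nonzero. Suppose it vanishes on the tangent space of $\mathcal T_z$. Then $(z^T\gamma)(z^Ty)=0$, and either $\tilde\gamma=0$ or $\tilde y=0$. Since $z^T\gamma=0$ implies $z^Ty=0$, and $\tilde\gamma=0$ implies $\tilde y=0$, we obtain the contradiction $y=0$. ∎

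## B Proof for Proposition 1

We use Theorem 4 of Catanese et al. (2006) in the following form. Let $Z$ be smooth and projective. Let the divisor of a rational function $\Phi$ be a combination, with nonzero coefficients, of smooth hypersurfaces $D_i$ that cross normally and whose sum $D$ is ample. Then $\mathrm d\log\Phi$, as a section of $\Omega^1_Z(\log D)$, has no zero on $D$. It has finitely many zeros in $Z\setminus D$, and their number with multiplicity is
$$\int_Z c(\Omega_Z^1)\prod_i(1-D_i)^{-1}.\tag{B.1}$$

### B.1 Separating the roots

The roots $x_i$ are Jacobi's elliptic coordinates on the sphere. Choosing $J$ amounts to factoring $P_\gamma=\varphi\psi$ with degrees $d$ and $e$. Put $\pi_j=\prod_{l\ne j}(\lambda_j-\lambda_l)$, so that $P_\gamma(\lambda_j)=\pi_j\gamma_j^2$. Define
$$Z=\{(a,b)\in\mathbb P^{r-1}\times\mathbb P^{r-1}:\ a_j^2=\varphi(\lambda_j),\ b_j^2=\psi(\lambda_j)\text{ for all }j,\ \deg\varphi\le d,\ \deg\psi\le e\}.$$
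Since $\varphi\psi$ cannot vanish at $r$ points, $\gamma_j=a_jb_j/\sqrt{\pi_j}$ defines a finite morphism $Z\to\mathbb P^{r-1}$. A pair $(\gamma,J)\in\mathcal X$ with all $\gamma_j\ne0$ has $2^{r-1}$ lifts to $Z$. Let $\psi_\infty$ be the coefficient of $x^e$ in $\psi$. Up to a constant, $F_J$ lifts to
$$F=\log\varphi(0)+\log\psi_\infty+\log q_2-2\log q_1.\tag{B.2}$$

For $I\subset\{1,\dots,r\}$ with $|I|=s$, let $Z_I\subset Z$ be defined by $a_j=b_j=0$ for $j\in I$. It is empty if $s>\min(d,e)$. Otherwise its first factor is cut out in $\mathbb P^{r-1-s}$ by $e$ diagonal quadrics. Their coefficient matrix is a scaled Vandermonde matrix, and at least $e+1$ coordinates are nonzero at each point. This factor is thus a smooth complete intersection of dimension $d-s$ and degree $2^e$. Likewise, the second factor is smooth of dimension $e-s$ and degree $2^d$.

The same argument shows that $\varphi(0)=0$ and $\psi_\infty=0$ are smooth hypersurfaces in the respective factors. By Lemma A(ii) and Sard's theorem, the four divisors in (B.2) are smooth and cross normally on every $Z_I$. This holds for generic $T\in\mathcal T$ and also for generic $T\in\mathcal T_z$. Denote their union by $D$.

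Let $x$ and $y$ now denote the two hyperplane classes. The four divisors have classes $2x$, $2y$, $2x+2y$ and $2x+2y$. By (B.1), the number of stationary points of $F$ on $Z_I\setminus D$, with multiplicity, is
$$n_s=2^{r-1}[x^dy^e]\ \frac{(xy)^s\{(1-x)(1-y)\}^{r-s}}{(1-2x)^{e+1}(1-2y)^{d+1}(1-2x-2y)^2}.\tag{B.3}$$
Here $[x^dy^e]$ extracts a coefficient. The formula gives zero when $Z_I$ is empty.

### B.2 Removing the extra stationary points

Let $\zeta\in Z\setminus D$ and $I=\{j:a_j=b_j=0\}$. The point $\zeta$ is stationary on $Z_I$ when, on the affine cone over $Z_I$,
$$\mathrm d\log\{\varphi(0)\psi_\infty\}=2h^T\mathrm d\gamma,\qquad h=h_T(\gamma).\tag{B.4}$$
Let $\varphi_I$ and $\psi_I$ be $\varphi$ and $\psi$ divided by $\prod_{j\in I}(x-\lambda_j)$.

Equation (B.4), for any vector $h$, forces $\varphi_I$ and $\psi_I$ to be coprime. Indeed, a common root $x_0$ would differ from $0$, from $\infty$ and from every $\lambda_j$ with $j\notin I$. The tangent vector $\dot\varphi=\varphi/(x-x_0)$, $\dot\psi=-\psi/(x-x_0)$ would then have $\dot\gamma=0$, while the left side of (B.4) would equal $-1/x_0$.

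Coprimality makes $Z_I\to\mathbb P^{r-1}$ an immersion at $\zeta$. If $\dot\gamma=0$, then $\dot\varphi\psi+\varphi\dot\psi=0$, so after subtracting a rescaling we have $\dot\varphi=\dot\psi=0$. Thus $a_j\dot a_j=b_j\dot b_j=a_j\dot b_j+b_j\dot a_j=0$, which gives $\dot a_j=\dot b_j=0$ for $j\notin I$.

The pairs $(\zeta,h)$ satisfying (B.4), with $h$ treated as a free vector, therefore form an affine bundle of rank $2s$ over an open subset of $Z_I$. Its total dimension is $r-1$, and the entries $h_j$ with $j\in I$ are unrestricted.

Near $\zeta$, solve the quadrics for some of the nonzero coordinates. This gives local coordinates on $Z$ that include $a_j,b_j$ for $j\in I$, and the solved coordinates are even in each of these. The terms of $F$ that involve these $2s$ variables are, to second order,
$$\sum_{j\in I}\big(A_ja_j^2+B_jb_j^2-2h_ja_jb_j/\sqrt{\pi_j}\big),$$
where $A_j$ and $B_j$ depend only on $\zeta$ and $(h_l)_{l\notin I}$. This form is degenerate only if $h_j^2=\pi_jA_jB_j$ for some $j\in I$. That condition defines a subset of the bundle of dimension at most $r-2$, which is avoided for generic $T$ by Lemma A(i). By the splitting lemma, $\zeta$ is then stationary with the same multiplicity on every $Z_{I'}$ with $I'\subset I$.

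Inclusion–exclusion now shows that $\sum_s(-1)^s\binom rs n_s$ counts the stationary points with $I=\emptyset$. By Lemma A(i), for generic $T$ these have $\gamma\in\mathcal O$ and all $\gamma_j\ne0$, and they are nondegenerate. They are exactly the lifts of the critical points. Dividing by $2^{r-1}$, the number of critical points is
$$[x^dy^e]\ \frac{(1-x-y)^r}{(1-2x)^{e+1}(1-2y)^{d+1}(1-2x-2y)^2}.\tag{B.5}$$

### B.3 Evaluating the coefficient

Write (B.5) as a residue at the origin. Substitute $\xi=x(1-2y)/w$ and $\eta=y(1-2x)/w$, where $w=1-x-y$. With $R=1-2(\xi+\eta)+(\xi-\eta)^2$ and $\mathcal E=\xi\partial_\xi+\eta\partial_\eta$, direct calculation gives
$$w=\frac{1-\xi-\eta}{1-(\xi-\eta)^2},\qquad (2w-1)\,\mathrm dx\,\mathrm dy=w(w+\mathcal Ew)\,\mathrm d\xi\,\mathrm d\eta .$$
Hence (B.5) is the coefficient of $\xi^d\eta^e$ in
$$\frac{w+\mathcal Ew}{(2w-1)^3}=\frac{1-(\xi-\eta)^2}{R^2}=(1+\mathcal E)\frac1R .$$
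Put $\xi=s^2$ and $\eta=t^2$. Then $R=\{1-(s+t)^2\}\{1-(s-t)^2\}$, so the part of $1/R$ of degree $r-1$ in $(\xi,\eta)$ is
$$\frac{(s+t)^{2r}-(s-t)^{2r}}{4st}=\frac12\sum_{d+e=r-1}\binom{2r}{2d+1}\xi^d\eta^e .$$
The operator $1+\mathcal E$ multiplies this part by $r$, which gives $N(d,r)$.

### B.4 Minimizers are critical points

Suppose that $d\le r-2$ and $x_d=x_{d+1}$ at a real minimizer. By interlacing, the corresponding eigenspace of the compression has dimension two. It has an orthonormal basis $v,v'$ with $v^T\Lambda\gamma=0$. Since $\Lambda$ has simple eigenvalues, $v'^T\Lambda\gamma\ne0$.

The sum in (2.2) is the minimum of $\log|U^T\Lambda U|$ over semi-orthogonal $r\times d$ matrices $U$ with $U^T\gamma=0$. Either $v$ or $v'$ completes the first $d-1$ eigenvectors to an optimal $U$. Projecting each choice onto nearby hyperplanes and orthonormalizing gives two smooth majorants of $F_n$ that touch it at $\gamma$. Both must be stationary there. By the calculation in (A.1), however, their gradients differ by a nonzero multiple of $v'$.

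Thus $x_d<x_{d+1}$, and $F_n$ is analytic at the minimizer, as it always is when $d=r-1$. It follows that $(\gamma,h_T(\gamma))\in L$. For generic $T$ the graph of $h_T$ misses $\partial L$, so the minimizer is a critical point. Finally, $p\ge r-1$ ensures that $\Lambda$ has distinct eigenvalues for almost all data. ∎

## C Proof for Proposition 2

Write $N=N(d,r)$. Nondegenerate critical points persist under perturbation. The set $\mathcal U$ of those $T\in\mathcal T$ having $N$ of them is therefore open, and it carries an $N$-sheeted covering whose monodromy group is the Galois group. We fix one sheet by a special choice of $T$ and permute the others, following the special position method of Sottile and White (2015).

Since $d,e\ge1$, both factors of $Z$ are smooth complete intersections of positive dimension and hence are irreducible. So are $\mathcal X$ and $L$. We twice use the fact that a variety is irreducible if it has a submersion to an irreducible base with irreducible generic fibres.

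We also need one family of points of $L$. Let $e_1,\dots,e_r$ be the coordinate vectors. For generic $\gamma=e_j\cos t+e_l\sin t$, the roots are the $\lambda_i$ with $i\ne j,l$, together with $\lambda_l\cos^2t+\lambda_j\sin^2t$. If $J$ contains the last root, $\sum_{x\in J}\log x$ has nonzero derivative in $t$. It is also even in each of the other coordinates. Therefore
$$\mathrm{span}(\gamma,f_J)=\mathrm{span}(e_j,e_l).\tag{C.1}$$

### C.1 Transitivity

By Lemma A(i), the variety of triples $(\gamma,J,T)$ with $f_J=h_T$ maps submersively to $\mathcal X$. At a generic point of $\mathcal X$, (C.1) shows that $f=f_J$ is not parallel to $\gamma$. Hence $v=T\gamma$ is not parallel to $\gamma$ either. The fibre is described by
$$T\gamma=v,\qquad Tv=q_2(2v/q_1-f),\qquad q_1=\gamma^Tv,\quad q_2=v^Tv .$$
These equations for $T$ are compatible because $\gamma^Tf=1$. The fibre is thus an open subset of an affine bundle over an open set of vectors $v$, and it is irreducible. So the variety of triples is irreducible and the group is transitive.

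### C.2 A fixed critical point

Choose a generic real unit vector $z$ with $z_1=\dots=z_d=0$. We claim that
$$\dim\{(\gamma,f)\in L:z^T\gamma=z^Tf=0\}\le r-3,\tag{C.2}$$
$$\dim\{(\gamma,f)\in L:f\in\mathrm{span}(\gamma,z)\}\le r-2.\tag{C.3}$$
By (C.1) with $(j,l)=(1,r)$, the vectors $\gamma,f,z$ are independent at some point of $L$. This proves (C.3).

For (C.2), stratify $L$ by the rank of the $2\times(e+1)$ matrix $(\gamma_j,f_j)_{j>d}$. By (C.1) with $(j,l)=(r-1,r)$, the locus of rank one has dimension at most $r-2$. To bound the locus of rank zero, note that the preimage of $L$ in $\mathbb C^{2r}$ is generically the graph of a gradient. It is therefore isotropic for $\sum\mathrm df_j\wedge\mathrm d\gamma_j$. Subvarieties of isotropic varieties are isotropic (Chriss and Ginzburg 1997, Proposition 1.3.30). The preimage of the rank-zero locus lies in the symplectic subspace $\mathbb C^{2d}$, so that locus has dimension at most $d-1\le r-3$.

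Rank $i$ imposes $i$ linear conditions on $z\in\mathbb P^e$. The triples $(\gamma,f,z)$ satisfying the equations in (C.2) thus form a set of dimension at most $r-3+e$. This proves (C.2) for generic $z$.

At $\gamma=z$ the roots are $\lambda_1,\dots,\lambda_d$ and $e$ numbers strictly interlacing $\lambda_{d+1},\dots,\lambda_r$, so $z\in\mathcal O$. For $T\in\mathcal T_z$ we have $h_T(z)=z$. By (A.1), $f_J(z)=z$ holds exactly when $J=J_0=\{\lambda_1,\dots,\lambda_d\}$. So $(z,J_0)$ is the only critical point over $z$.

For real positive definite $T\in\mathcal T_z$, both terms of (2.2) are minimized at $z$, and the first has Hessian $2(T/t-I)^2>0$ on $z^\perp$, where $Tz=tz$. Hence $(z,J_0)$ is nondegenerate for generic $T\in\mathcal T_z$.

### C.3 The remaining critical points

Let $T\in\mathcal T_z$. Since $h_T$ is unchanged by scaling $T$, we take $Tz=z$ and let $\widetilde T$ be the restriction of $T$ to $z^\perp$. Consider a point $(\gamma,f)\in L$ on the graph of $h_T$ with $\tilde\gamma\ne0$, and put $\kappa=z^T\gamma$.

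*Case 1: $\kappa=0$.* Then $z^Tf=0$ and $f=h_{\widetilde T}(\gamma)$. By (C.2) and Lemma A(i) in dimension $r-1$, this does not occur for generic $T\in\mathcal T_z$.

When $\kappa\ne0$, the $z$-component of $f=h_T$ reads
$$2/q_1-1/q_2=\theta,\qquad \theta=z^Tf/\kappa.\tag{C.4}$$

*Case 2: $\kappa\ne0$ and $\widetilde T\tilde\gamma=t\tilde\gamma$.* Then $(\gamma,f)$ belongs to the set in (C.3). For fixed $(\gamma,f)$, the eigenvector condition imposes $r-2$ constraints on $T$. Equation (C.4) imposes one more, because its left side behaves like $2/(t\tilde\gamma^T\tilde\gamma)$ for large $t$ and so is not constant. By (C.3), this case also does not occur for generic $T\in\mathcal T_z$.

*Case 3: $\kappa\ne0$, and $\tilde\gamma$ and $v=\widetilde T\tilde\gamma$ are independent.* Perturbations of $\widetilde T$ that annihilate $\tilde\gamma$ move $h_T$ in every direction of $\{z,\gamma\}^\perp$. Other perturbations move $q_1$ and $q_2$ independently, and so move $z^Th_T$. The submersion property of Lemma A(i) therefore holds at these points within $\mathcal T_z$. For generic $T\in\mathcal T_z$ they avoid $\partial L$ and are nondegenerate critical points.

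The triples $(\gamma,J,T)$ of Case 3 form an irreducible variety. To see this, fix a generic point of $\mathcal X$. There $\kappa$ and $\theta$ are nonzero, as they are at $(z,J_0)$, and $\tilde\gamma^T\tilde\gamma\ne0$. We have $q_1=\kappa^2+\tilde\gamma^Tv$ and $q_2=\kappa^2+v^Tv$. Parameterize $v$ by $q_1$ and its component $v_\perp\in\{z,\gamma\}^\perp$. Equation (C.4) becomes
$$v_\perp^Tv_\perp=\frac{q_1}{2-\theta q_1}-\kappa^2-\frac{(q_1-\kappa^2)^2}{\tilde\gamma^T\tilde\gamma}.$$
The right side has a simple pole, so it is not a square in $\mathbb C(q_1)$. Since $r-2\ge1$, this hypersurface is irreducible. The remaining equations are $\widetilde T\tilde\gamma=v$ and $\widetilde Tv=q_2(2v/q_1-\tilde f)$. They are compatible, because (C.4) gives
$$\tilde\gamma^Tq_2(2v/q_1-\tilde f)=q_2-\kappa^2=v^Tv.$$
Their solutions form an affine bundle over an open subset of the hypersurface. The generic fibre over $\mathcal X$ is thus irreducible, and so is the variety of triples.

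It remains to check that a generic $T\in\mathcal T_z$ lies in $\mathcal U$. Approach it by generic matrices in $\mathcal T$. The divisor $D$ has normal crossings at $T$, by Section B.1, and the logarithmic form $\mathrm dF$ has no zero on it. By compactness of $Z$, the lifted critical points accumulate only in $Z\setminus D$. Their images therefore accumulate at points of $L$ on the graph of $h_T$. All such points have just been shown to be nondegenerate critical points, so by the implicit function theorem there are exactly $N$ of them.

Loops in $\mathcal T_z\cap\mathcal U$ fix $(z,J_0)$. By the irreducibility in Case 3, they permute the other $N-1$ critical points transitively. ∎

## D Proof for Proposition 3

### D.1 The upper bound

Let $r=u+1$ and $1\le d\le u$. Computing $T^{1/2}$ and diagonalizing $\Lambda$ requires order $r$. By Proposition 1 and the primitive element theorem, the critical points are generically rational functions of $(T,\Lambda)$ and of the roots of one polynomial of degree $N(d,r)$ over $\mathbb R(T,\Lambda)$. Find these roots, compare $\exp F_n$ at the real $\gamma$, and perform the reduced-rank regression at the best one. This is a closed form of order $N(d,r)$.

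### D.2 A simple subgroup with no small action

Let $1\le d\le r-2$ and $N=N(d,r)$. We use two known results, which together rest on the classification of finite simple groups.

1. A doubly transitive group whose degree $N$ is not a prime power has a nonabelian simple normal subgroup $H$. The possible pairs $(H,N)$ are listed by Cameron (1981, Section 5).
2. For these pairs, the least index of a proper subgroup of $H$ is $N$, unless $N\in\{6,8,10,12,15,28,126,176\}$ or $N=M(2M+1)$ with $M$ a power of two. This follows from the minimal degrees in Guest et al. (2015, Table 4) and Conway et al. (1985).

Our $N$ equals 30 for $r=3$ and 112 for $r=4$, and is at least 300 for $r\ge5$. So it is not in the finite list.

Put $\mathsf B=\binom{2r}{2d+1}$, which is even. Every prime power dividing $\mathsf B$ is at most $2r$. Since $\mathsf B/2>2r$ divides $N$, the number $N$ is not a prime power.

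Suppose that $N=M(2M+1)$, so that $M$ is the largest power of two dividing $N$. If $r$ is not a power of two, the same bound gives $M\le r^2/3$. Then
$$M(2M+1)\le r^2(2r^2+3)/9<r^2(r-1)(2r-1)/3\le N,$$
a contradiction. If $r$ is a power of two, $\binom{2r-1}{2d}$ is odd, and $N=r^2\binom{2r-1}{2d}/(2d+1)$ gives $M=r^2$. Thus $\mathsf B=2r(2r^2+1)$. This exceeds $\binom{2r}3$, the only value of $\mathsf B$ for $r=4$. For $r\ge8$ it lies strictly between $\binom{2r}3$ and $\binom{2r}5$, which is also impossible.

Hence the Galois group contains a nonabelian simple group with no proper subgroup of index below $N$.

### D.3 The lower bound in (a)

Call a finite group *$K$-bounded* if every nonabelian simple quotient of a subgroup has a proper subgroup of index at most $K$. This property passes to subgroups, quotients and extensions, and abelian groups have it.

The symmetric group $S_K$ has it too. Given a simple quotient of a subgroup of $S_K$, choose a minimal subgroup that maps onto it. Some point stabilizer in this subgroup is proper and has index at most $K$. By minimality, its image is also proper.

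It follows that a tower over $\mathbb C(T)$ formed by adjoining radicals and roots of polynomials of degree at most $K$ has a Galois closure with $K$-bounded group.

Let $\mathcal M_k$ be the closed set of $(\beta,\Sigma)$ with $\mathrm{rank}(\beta)\le d$ and envelope dimension at most $k$. Let $\delta_k$ be the minimum over $\mathcal M_k$ of the Kullback–Leibler divergence from the least squares fit. Maximum likelihood attains this minimum. The sublevel sets are compact, locally uniformly in the data, so $\delta_k$ is continuous.

The open set of data with $\delta_u<\delta_{u-1}$ is nonempty. It contains data fitted exactly by a diagonal $\Sigma$ with distinct entries and a rank-$d$ matrix $\beta$ with exactly $u$ nonzero rows. On this set, the envelope is $\mathrm{span}(\widehat\beta,\widehat\Sigma\widehat\beta,\widehat\Sigma^2\widehat\beta,\dots)$. So $(\gamma,J)$ can be recovered from the estimator with order $r$.

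Now suppose that a closed form of order $K$ is correct almost everywhere. By Fubini's theorem we may fix $(S_X,C)$ so that $\Lambda$ has distinct eigenvalues and the program is correct for almost every $T$ in an open set where $\delta_u<\delta_{u-1}$. Forming the data from $T$ requires order $r$.

All operations are semialgebraic. On a smaller open set the program therefore follows one branch and its intermediate results are analytic in $T$. They generate a tower of the kind above, with bound $\max(K,r)$, that contains a critical point. By transitivity its Galois closure contains all the critical points, so the Galois group is $\max(K,r)$-bounded. Section D.2 and $r<N$ give $K\ge N$.

### D.4 The lower bound in (b)

Take data with $u+1$ responses, response covariance $T_0$ and $\delta_u<\delta_{u-1}$. Append $r-u-1$ responses with covariance $\tau I$ that are uncorrelated with all other variables. We show that for small $\tau$, uniformly near the original data, every optimal subspace lies in $\mathbb R^{u+1}$. A closed form for the larger problem then solves the smaller one on an open set, and Section D.3 applies.

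Consider optimizers along a sequence in which $\tau\to0$ and the smaller data converge to the original data. The optimal divergence is at most $\delta_u+o(1)$, and marginalization does not increase divergence. Along a subsequence, therefore, $\beta\to(\beta_1^T,0)^T$ and $\Sigma\to\Sigma_1\oplus0$. Here $\Sigma_1>0$, and $(\beta_1,\Sigma_1)$ has divergence at most $\delta_u$.

A limit of the optimal subspaces reduces $\Sigma_1\oplus0$, so it splits along the two blocks. Its part in $\mathbb R^{u+1}$ reduces $\Sigma_1$ and contains $\mathrm{span}(\beta_1)$. This part has dimension $u$, since $\delta_u<\delta_{u-1}$.

An optimal subspace thus eventually has a basis $(G_1^T,W^T)^T$ with $G_1$ semi-orthogonal and $\|W\|\le1$. Replacing $W$ by zero does not increase $G_1^TT_0G_1+\tau W^TW$ and does not decrease the canonical correlations. With $\omega=\lambda_{\min}(T_0)$, (2.1) gives
$$F_n(G)-F_n(G_1)\ge\log|I+(\omega/\tau)W^TW|-2\log|I+W^TW| .$$
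For $\tau<\omega/3$ the right side is positive unless $W=0$. ∎

## E Proofs for Section 4

### E.1 Proof for Lemma 2

Let $H$ bound $r$ and all of $|c_j|$, $E_i$, $\mu_i^{\pm1}$ and $\nu_j^{\pm1}$. Every $O(\cdot)$ below hides a fixed polynomial in $H$. Let $\sigma>0$ be a small rational number, and put $\tau=\sigma^{-2}$ and $\varepsilon=\tau^{-4}$.

Write $n_j=|\ell^{-1}(j)|$. Let $B\in\mathbb R^{d\times m}$ have one nonzero entry in each row, and let $D$ be diagonal, with
$$B_{i,\ell(i)}=\{(1+\sigma c_{\ell(i)})/n_{\ell(i)}\}^{1/2},\qquad D_i=(\sigma E_in_{\ell(i)})^{1/2},$$
each rounded to a rational number within $\sigma^2$. Put $M_i=\mathrm{diag}(\mu_i+\nu_1,\dots,\mu_i+\nu_m)$. For a unit vector $v$ and $w_j=v_j^2$,
$$\Phi(v):=\sum_i\frac{(Bv)_i^2}{1+D_i^2\,v^TM_i^{-1}v}=1+\sigma Q(w)+O(\sigma^2).\tag{E.1}$$

Define
$$\Delta=\begin{pmatrix}\tau D&B\\B^T&0\end{pmatrix},\qquad \Theta=\tau^2\,\mathrm{diag}(-\mu,\nu),\qquad R=I+\varepsilon\Delta/2,\qquad \Lambda=(I+\varepsilon^2\Theta)/2 .$$
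Take $S_Y=R^2$ and $S_X=S_{YX}=R(I-\Lambda)R$. These are rational positive definite data with $S_{Y|X}=R\Lambda R$. The sign changes in (iii) commute with $\Delta$ and $\Theta$, which proves (iii).

Expanding (2.2), uniformly over unit vectors $\gamma$,
$$\varepsilon^{-2}(F_n+d\log2)+\tau^2\sum_i\mu_i=\min_U\Psi(\gamma,U)+O(\tau^{-1}),\tag{E.2}$$
where
$$\Psi(\gamma,U)=\big\{\|\Delta\gamma\|^2-(\gamma^T\Delta\gamma)^2\big\}+\Big\{\mathrm{tr}(U^T\Theta U)+\tau^2\sum_i\mu_i\Big\}.$$
The minimum is over semi-orthogonal $U\in\mathbb R^{r\times d}$ with $U^T\gamma=0$.

Rotate the columns of $U$ so that its upper $d\times d$ block $U_1$ is positive semidefinite. Write its lower block as $W/\tau$, where $W$ has columns $W_i$. Then $U_1^2=I-W^TW/\tau^2$, and the second brace equals $\sum_iW_i^TM_iW_i$ exactly.

The first brace is nonnegative, so $\Psi=O(1)$ forces $W=O(1)$. For $\gamma=(y,v)$, the constraint $U^T\gamma=0$ then gives $\tau y=-W^Tv+O(\tau^{-2})$. Hence $\|v\|=1+O(\tau^{-2})$, $\gamma^T\Delta\gamma=O(\tau^{-1})$ and
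$$\Psi=\sum_i\big[\{(Bv)_i-D_iW_i^Tv\}^2+W_i^TM_iW_i\big]+O(\tau^{-1}).\tag{E.3}$$
Conversely, every unit $v$ and every $W=O(1)$ give a feasible pair satisfying (E.3), on setting $y=-U_1^{-1}W^Tv/\tau$ and normalizing $\gamma$.

For unit $v$, the minimum over $W$ of the sum in (E.3) is $\Phi(v)$, attained at some $W=O(1)$. By (E.1), the left side of (E.2) therefore has minimum $1+\sigma\min Q+O(\sigma^2)$. Each of its minimizers has $Q(w)\le\min Q+O(\sigma)$. Taking $\sigma=\min(\delta,1)/\mathrm{poly}(H)$ proves (i) and (ii), with $c_1=1/(\sigma\varepsilon^2)$ and $c_0=(\tau^2\sum\mu_i-1)/\sigma$. All numbers have polynomial bit length. ∎

### E.2 Proof for Proposition 4

In (4.1) take $m=d$, $\ell(i)=i$, $\mu_i=\nu_i=M^i$ and $E_i=2iM^i$. Put $s_i=w_1+\dots+w_i$ and $s_0=0$. As $M\to\infty$, the double sum converges uniformly on the simplex to
$$\sum_i2i\,w_i(s_{i-1}+w_i/2)=\sum_ii(s_i^2-s_{i-1}^2)=d-\sum_{i<d}s_i^2 .$$
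Choose $c$ so that $c^Tw=-2\sum_{i<d}(i/d)s_i$. The limit of $Q$ is then $\sum_{i<d}(s_i-i/d)^2$ plus a constant, and its only minimizer is $w=(1/d,\dots,1/d)$.

For large $M$ and small $\delta$, Lemma 2(ii) shows that every global minimizer of $F_n$ has $v_1\cdots v_d\ne0$. The hyperplanes $v_j=0$ divide real projective space into $2^{d-1}$ cells. By Lemma 2(iii), each cell contains a global minimizer, and $F_n$ is strictly larger on the cell boundaries. This strict inequality survives small changes in the data, so each cell continues to contain a local minimum. ∎

### E.3 Proof for Proposition 5

Let $A$ be the adjacency matrix of a graph with $m$ vertices and clique number $\omega$. Motzkin and Straus (1965) proved that the maximum of $w^TAw$ on the simplex is $1-1/\omega$.

Take $d=m^2$ and index $i$ by pairs $(l,k)$, with $\ell(l,k)=l$, $\mu_{(l,k)}=k$ and $\nu_j=j$. The Cauchy matrix $V=\{1/(k+j)\}$ is nonsingular, and its inverse is computable in polynomial time. Choose an integer $M$ of polynomial length such that $E=AV^{-1}+M\mathbf 1\mathbf 1^T$ has nonnegative entries, and put $c=MV\mathbf 1$. On the simplex,
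$$Q(w)=c^Tw-w^TEVw=-w^TAw .$$
Apply Lemma 2 with $\delta=1/(8m^2)$. Polynomially many digits of $\min F_n$ determine $1/\omega$ within $1/(4m^2)$, and hence determine $\omega$. Computing the clique number is NP-hard, which proves the first assertion.

For the envelope model with $u=r-1$, put $S=S_{Y|X}$. For a unit normal $g$, the objective is
$$\log(g^TTg)+\log(g^TS^{-1}g)+\log(|S|/|T|).$$
By the arithmetic–geometric mean inequality, $\min_g(g^TTg\cdot g^TS^{-1}g)^{1/2}\le s$ holds if and only if $t^2T-2stI+S^{-1}$ fails to be positive definite for some $t>0$. This matrix is positive definite at $t=0$, so the condition says that its determinant has a positive root in $t$. Sturm's theorem decides this in polynomial time. Bisection on $s$, in the manner of Byers (1988), then gives $b$ digits in polynomial time.

For reduced-rank regression, the minimum is the sum of the logarithms of the $d$ smallest eigenvalues of $T^{-1}S$, which can also be computed to $b$ digits in polynomial time. ∎
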